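# Ruling Out Untruthful Equilibria in Repeated Cost Sharing with Partial Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multi-player flux mechanism of Wu, Khodabakhsh, Li, Nikolova and Pountourakis. In it, $n$ identical players repeatedly split a cost in proportion to their reported consumption. Each report must be at least a random signal, and changes of report are penalized at a fixed rate. It is known which rates make truth-telling an equilibrium. We ask which rates make *every* equilibrium truthful.

For Bernoulli signals with parameter $p$, two possible reports and a finite deadline, we give the exact threshold. In long games it is $\ln\min\{n,1/p\}+O(1)$ times the known Nash threshold. This guarantee does not extend to other distributions. For $n\ge3$ and every large rate, there is a nearby three-point distribution for which long games, with reports in its support, have an equilibrium where players report zero. Forbidding downward revisions restores an approximate guarantee for arbitrary distributions, with or without a deadline. Finally, if the original Bernoulli game stops at a geometric time, its threshold grows linearly in the expected length. We determine the asymptotic slope within a factor of $(1-p)^2$.

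## 1 Introduction

Suppose several players share a facility and split its cost in every round according to how much each says she used. A center collects the payments. It sees only a random part of each player's usage, and it accepts any report that is at least that part. The center would like a payment rule under which the players report what they really consume.

Net metering is an example. A household with solar panels relies on the grid for its gross consumption, while its meter records consumption minus production. Building on [KHNP19], Wu et al. [WKL+24] proposed the *flux mechanism* for this setting. Besides her share of the cost, a player pays $r$ times the change in her report since the previous round. A player who under-reports may later be exposed by a high signal, and must then pay to correct her report. Wu et al. found the smallest $r$ at which truth-telling is a Nash equilibrium.

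That rate does not ensure that players tell the truth. When others under-report, the cost falls on fewer people, so an honest report becomes more expensive. Lying can therefore sustain itself. If everybody lies until exposed, each player pays the same expected share as under honesty and pays penalties as well. Yet it may be that no one gains by being the only honest player.

### 1.1 Our Contribution

We study the following question.

> How large must the penalty rate be for every equilibrium of the cost sharing game to be truthful?

There are $n$ players, each with consumption $D$, and the cost per round is $C$. Reports are public, and a player sees only her own signals. Strategies may be randomized and may depend on the whole record of reports. Under the distribution $Ber(p)$, a signal equals $D$ with probability $p$ and $0$ with probability $q=1-p$. For this distribution we restrict reports to $\{0,D\}$, as Wu et al. do.

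**Main Result 1** (Theorems 3.1 and 3.2) *In the $T$-round game with distribution $Ber(p)$ and reports in $\{0,D\}$, every Nash equilibrium is truthful if and only if*
$$
r>\frac{C}{nD}\cdot\frac{1}{1-q^{T-1}}\sum_{k=1}^{n-1}q^{k-1}\,\frac{1-q^{kT}}{1-q^{k}}.
$$
*At every other rate, some perfect equilibrium has a round in which all players who can lie do so.*

The term $k=1$ alone gives the Nash threshold of Wu et al. The other terms are the price of removing the untruthful equilibria. Table 1 shows that in long games this price is a logarithmic factor.

| Goal | Threshold as $T\to\infty$ | $n=20$, $p=1/3$ | $n\to\infty$, $p=0.01$ |
|---|---|---|---|
| Truth is an equilibrium [WKL+24] | $1/p$ | 3 | 100 |
| **Every equilibrium is truthful** | $(\ln\min\{n,1/p\}+O(1))/p$ | 5.84 | 521 |
| Truth is optimal against opponents who always lie [WKL+24] | $(1-q^{n-1})/p^2$ | 9.00 | 10,000 |

*Table 1: Penalty thresholds for $Ber(p)$, in units of $C/(nD)$.*

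The last row is the dominant strategy threshold of [WKL+24]. It does not by itself answer our question, since honesty need not be dominant at that rate when opponents react to past reports (Example 3.1).

Wu et al. handle other distributions by a reduction to the Bernoulli case. They call a player $\alpha$-truthful if she always reports at least $\alpha D$, and let $p$ be the probability that a signal is at least $\alpha D$. We show that no such reduction controls all equilibria.

**Main Result 2** (Theorem 4.1) *Fix $n\ge3$ and $\alpha,p\in(0,1)$. For every sufficiently large $r$ there is a three-point distribution with $\Pr(y\ge\alpha D)=p$ and the following property. If reports lie in its support and $T$ is large enough, then in some perfect equilibrium every player with first signal $0$ reports $0$.*

A small change restores the reduction. In the *ratchet mechanism*, a report may never be lower than the previous one.

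**Main Result 3** (Theorem 4.2) *Consider any distribution with $p=\Pr(y\ge\alpha D)\in(0,1)$. If $r$ exceeds $1/\alpha$ times the Bernoulli threshold, every Nash equilibrium of the ratchet mechanism is $\alpha$-truthful. No smaller threshold works for all such distributions.*

Finally, we remove the deadline. The threshold in Main Result 1 decreases with $T$, in line with the finding of Wu et al. that longer games need smaller penalties. Without a deadline the opposite holds.

**Main Result 4** (Theorem 5.1) *Fix $n$ and $p$, and let $B=q(1-q^{n-1})/(2p)$. Suppose the game of Main Result 1 stops at a geometric time with mean $L$. As $L\to\infty$, the rate needed to make every equilibrium truthful lies between*
$$
\Big(\frac{q}{1+pq}-o(1)\Big)\frac{C}{nD}\,BL
\qquad\text{and}\qquad
(1+o(1))\,\frac{C}{nD}\,BL .
$$

Under the ratchet mechanism, the required rate stays bounded as $L\to\infty$.

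### 1.2 Related Works

The model, the Nash threshold and the Bernoulli reduction are due to Wu et al. [WKL+24]. We know of no earlier analysis of the untruthful equilibria of their cost sharing game. Koumpis et al. [KKTZ26] design penalties against under-reporting by prosumers in a different setting, a two-stage energy market.

Asking that all equilibria be desirable is the classical goal of full implementation [Mas99]. Bassetto and Phelan [BP08] show that a tax mechanism with a truthful equilibrium can also have one in which many households under-report. Das, Yu and Zhang [DYZ26] optimize audits against the worst equilibrium. In these works the center chooses whom to audit. Here exposure is random, and players interact through their cost shares.

The flux penalty is a switching cost. Lipman and Wang [LW00] use backward induction to show that switching costs can select a unique equilibrium of a finitely repeated game. They treat infinite horizons in [LW09], and Tsodikovich, Venel and Zseleva [TVZ24] prove folk theorems with switching costs. In our game a player's feasible actions are random and hidden from her opponents. This lets us use backward induction on all Nash equilibria, but it also makes a refusal to lie hard to punish.

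We borrow three further ideas. Summing one deviation inequality per player is the smoothness method of Roughgarden [Rou15]. Using multiple late equilibria to enforce early behavior is due to Benoit and Krishna [BK85]. Punishing a player after a statistically suspicious run resembles the review strategies of Radner [Rad85]. The ratchet is named after the demand ratchets of commercial electricity tariffs.

## 2 Problem Statement

There are $n\ge2$ players, each with gross consumption $D>0$. Signals are drawn from a distribution $F$ on $[0,D]$, independently across players and rounds. Reports come from a closed *menu* $M\subseteq[0,D]$ that contains $D$ and the support of $F$. As in [WKL+24], rounds are numbered backwards from $T\ge2$ to $1$. Round $t$ proceeds as follows.

- Player $i$ and the center observe her signal $y_t^i$.
- The players simultaneously submit reports $b_t^i\in M$ with $b_t^i\ge y_t^i$. The reports are then published.
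- Player $i$ makes the *regular payment* $Cb_t^i/\sum_j b_t^j$, or $C/n$ if all reports are zero. Except in the first round, she also pays the *penalty* $r|b_t^i-b_{t+1}^i|$.

Her previous report $b_{t+1}^i$ is her *history*. Her regular payment is nondecreasing in her own report and nonincreasing in each opponent's report.

We add one parameter. After each round before the deadline, the game continues with probability $\delta\in(0,1]$, independently of everything else. The model of [WKL+24] is $\delta=1$. When $\delta<1$ we also allow $T=\infty$.

Players minimize their expected total payments. A strategy chooses a random report as a function of all past reports and the player's own signals so far. We do not assume that ties are broken in favor of truth. A profile is *$\alpha$-truthful* if almost surely all reports are at least $\alpha D$, and *truthful* if this holds with $\alpha=1$.

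A *perfect equilibrium* is a profile that depends only on past reports and current signals, and is a Nash equilibrium after every record of reports. To verify one, it suffices to check deviations in a single round. Our positive results cover all Nash equilibria, and our untruthful equilibria are all perfect.

**Units.** From now on we measure reports in units of $D$ and money in units of $C/n$. Thus $D=1$ and $C=n$, and rates are in units of $C/(nD)$.

## 3 Bernoulli Distributions

In this section $F=Ber(p)$ with $p\in(0,1)$, and $M=\{0,1\}$. A player is *busted* when her signal is $1$. The proofs of the lemmas are in Appendix A.

### 3.1 Basic Strategies

**Definition 3.1.** In a given round, a player *lies* if she reports her signal. She *holds* if she reports the maximum of her signal and her history. A report below her history is a *drop*.

Lying in the first round and holding afterwards is the strategy that Wu et al. call lying-till-busted.

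If $u$ opponents report $0$, then reporting $0$ instead of $1$ lowers a player's regular payment by
$$
g(u)=\frac{n}{n-u}\quad(u\le n-2),\qquad g(n-1)=n-1 .
$$
Let $G(x)=1+x+\dots+x^{n-2}$.

**Lemma 3.1.** *The function $g$ is nondecreasing. If each opponent independently reports $0$ with probability $x<1$, then the expected regular payment for reporting $1$ is $1+xG(x)$, and the expectation of $g$ is $G(x)$.*

Define
$$
A_t=\sum_{s=1}^t(\delta q)^{s-1},\qquad K_t=\delta pA_{t-1},\qquad S_t=\sum_{s=1}^t(\delta q)^{s-1}G(q^s).
$$
Consider a player who reports $0$ in round $t$ and then holds. Her expected number of rounds at $0$ is $A_t$, and the probability that she is busted before the game ends is $K_t$. We have
$$
A_t=1+\frac qpK_t,\qquad A_t\le S_t\le G(q)A_t. \tag{3.1}
$$

**Lemma 3.2.** *Suppose everyone holds after round $t$, and consider a player with signal $0$ in round $t$. Reporting $0$ instead of $1$ adds $rK_t$ to her expected penalties in later rounds. It saves between $0$ and $S_t$ in expected regular payments, and exactly $S_t$ if all her opponents lie in round $t$.*

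In this situation a player with history $0$ should report $0$, since reporting $1$ costs $r\ge rK_t$ at once. A player with history $1$ should hold if $r(1+K_t)\ge S_t$. If that inequality fails and her opponents lie, she should drop.

### 3.2 Main Theorems

Lemma 3.2 suggests the threshold
$$
r_T^*=S_T/K_T .
$$
However, it only compares two strategies against opponents who do not react. In a general equilibrium, players might reward a lie by confessing early, or punish honesty by dropping. Three lemmas rule this out. The first says that honesty cannot be told apart from bad luck.

**Lemma 3.3.** *Fix a profile and a round in which almost surely nobody drops. Suppose that, at a point reached with positive probability, one player switches to reporting $1$ in all remaining rounds. Then her opponents still almost surely do not drop in that round.*

Thus threats that are never carried out in equilibrium cannot deter honesty. This allows backward induction even when the equilibrium is not perfect.

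**Lemma 3.4.** *If $T<\infty$ and $r>r_T^*$, then in every Nash equilibrium almost surely nobody drops.*

It remains to treat the first round. Regular payments always sum to $n$, so whatever one liar saves is paid by the others. Summing the players' incentive constraints cancels these transfers and leaves the penalties. We state the result for general distributions, for use in Section 4.

**Lemma 3.5.** *Let $F$ and $M$ be arbitrary, and let $a\in M$ satisfy $p=\Pr(y\ge a)\in(0,1)$. Consider a Nash equilibrium with first reports $x_1,\dots,x_n$, in a game where drops are either allowed or forbidden. Suppose that whenever one player $i$ deviates by first reporting $\max\{x_i,a\}$ and then holding, her opponents almost surely never drop. If $r>r_T^*/a$, then almost surely $x_i\ge a$ for all $i$.*

**Theorem 3.1.** *Let $F=Ber(p)$, $M=\{0,1\}$ and $T<\infty$. If $r>r_T^*$, every Nash equilibrium is truthful. If $r\le r_T^*$, some perfect equilibrium has a round in which everyone lies. For $\delta=1$,*
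$$
r_T^*=\frac{1}{1-q^{T-1}}\sum_{k=1}^{n-1}q^{k-1}\,\frac{1-q^{kT}}{1-q^k}. \tag{3.2}
$$

**Proof:** Let $r>r_T^*$ and fix a Nash equilibrium. By Lemma 3.4 nobody drops. By Lemma 3.3, the hypothesis of Lemma 3.5 holds with $a=1$. So all first reports equal $1$, and they never drop.

Now let $r\le r_T^*$. Suppose first that $r(1+K_t)\ge S_t$ for all $t<T$. By Lemma 3.2, holding is a perfect equilibrium from the second round on. In the first round, against opponents who lie, reporting $0$ saves $S_T$ and costs $rK_T\le S_T$. Hence lying-till-busted is a perfect equilibrium.

Otherwise, let $t<T$ be the smallest index with $r(1+K_t)<S_t$. Let everyone lie in round $t$ and hold afterwards, whatever the record. By Lemma 3.2 no deviation in these rounds is profitable. Fill in rounds $t+1,\dots,T$ by backward induction, choosing an equilibrium of the finite one-round Bayesian game at each record.

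For $\delta=1$ we have $K_T=1-q^{T-1}$ and $S_T=\sum_{k=1}^{n-1}\sum_{s=1}^Tq^{ks-1}$, which gives (3.2). ∎

The game is finite, so an equilibrium always exists. The next theorem, proved in Appendix A.6, gives the size of the threshold.

**Theorem 3.2.** *The threshold $r_T^*$ decreases in $T$. For $\delta=1$ and $m=\min\{n-1,\lceil1/p\rceil\}$,*
$$
\sum_{k=1}^m\frac1k-1\;\le\;p\lim_{T\to\infty}r_T^*\;\le\;\sum_{k=1}^m\frac1k+2 .
$$

To see where the logarithm comes from, suppose that a large population lies till busted. After $s\ll1/p$ rounds, a fraction of about $sp$ has been exposed and carries the whole cost. Honesty then costs about $1/(sp)$ per round, and these costs form a harmonic sum.

**Example 3.1.** Let $\delta=1$. Suppose the opponents of player $i$ lie in the first round. They keep lying if her first report is $1$, and otherwise report $1$ from then on. Honesty costs her $T+TqG(q)$. If her first signal is $0$, reporting $0$ once and $1$ afterwards costs at most $T+r$. So honesty is not dominant against all strategies for any $r<TqG(q)$, although a bounded rate makes all equilibria truthful.

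## 4 Arbitrary Distributions and a Ratchet

One might expect a multiple of $r_T^*$ to make every equilibrium $\alpha$-truthful whenever $\Pr(y\ge\alpha)=p$. This already fails when the upper atom of $Ber(p)$ is split into two nearby atoms. Both proofs for this section are in Appendix B.

**Theorem 4.1.** *Let $n\ge3$, $p\in(0,1)$ and $\delta=1$. There is $\gamma_0=\gamma_0(n,p)>0$ such that for each $\gamma\in(0,\gamma_0]$ the following holds with some constant $c=c(n,p,\gamma)$. Given $r\ge1/\gamma$, put*
$$
\varepsilon=\frac{n-1}{2(n-\gamma)r}.
$$
*Let $M=\{0,1-\gamma,1\}$, and let $F$ give these points probabilities $1-p$, $p-\varepsilon$ and $\varepsilon$. If $T\ge cr$, then in some perfect equilibrium every player with first signal $0$ reports $0$.*

Taking $\gamma\le1-\alpha$ gives Main Result 2. The top signal is so rare that players can sustain a long period of switching between $1-\gamma$ and $1$. These small lies do not violate $\alpha$-truthfulness, but their penalties add up over time. The threat of such a period then enforces a large lie in the first round.

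This construction relies on drops, so we remove them.

**Definition 4.1.** The *ratchet mechanism* is the flux mechanism with the additional rule $b_t^i\ge b_{t+1}^i$.

**Theorem 4.2.** *Let $F$ and $M$ be arbitrary, let $T\le\infty$, and let $\alpha\in(0,1]$ satisfy $p=\Pr(y\ge\alpha)\in(0,1)$. Under the ratchet mechanism:*

1. *If $r>r_T^*/\alpha$, then a perfect equilibrium exists and every Nash equilibrium is $\alpha$-truthful.*
2. *If $r\le r_T^*/\alpha$ and $F$ is supported on $\{0,\alpha\}$, then lying in the first round and holding afterwards is a perfect equilibrium.*

**Example 4.1.** For uniform signals and $M=[0,1]$ we have $p=1-\alpha$. In long games with $\delta=1$, every equilibrium of the ratchet mechanism is $\alpha$-truthful at a rate of
$$
\frac{\ln\min\{n,1/(1-\alpha)\}+O(1)}{\alpha(1-\alpha)}.
$$

## 5 Extension: Games without a Deadline

We return to the flux mechanism with Bernoulli signals, and take $T=\infty$. The expected length of the game is $L=1/(1-\delta)$. Let $B=qG(q)/2$.

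**Theorem 5.1.** *Let $F=Ber(p)$, $M=\{0,1\}$ and $T=\infty$. Fix $n$, $p$ and $\lambda>0$. For all sufficiently large $L$:*

1. *If $\lambda>B$ and $r\ge\lambda L$, every Nash equilibrium is truthful.*
2. *If $\lambda<\frac{q}{1+pq}B$ and $r\le\lambda L$, there is a perfect equilibrium in which everyone lies in the first round.*

The proof is in Appendix C. The ratio of the two slopes is $q/(1+pq)\ge(1-p)^2$, whatever the number of players.

The constant $B$ has a simple meaning. By lying forever, the opponents can impose an extra cost of $qG(q)$ per round on an honest player, or $2BL$ in total. A drop costs her about $2r$, since she pays on the way down and again on the way up.

The difficulty is to make this threat credible. The punishers must be induced to drop too. Moreover, in a large population many players are busted in every round, and they look like players who refuse to lie. Our equilibrium keeps a list of suspects and tests them one at a time. It calls on the whole population only after a long run of failures by one suspect.

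Since $r_\infty^*$ stays bounded as $\delta\to1$, the center has two ways to avoid the linear growth. It can announce a deadline, however distant (Theorem 3.1), or it can use the ratchet (Theorem 4.2).

## 6 Conclusion and Open Problems

For Bernoulli signals, two reports and a deadline, we found the exact rate above which the flux mechanism has only truthful equilibria. In long games it exceeds the Nash threshold by a logarithmic factor. A third signal value or a missing deadline can destroy this guarantee, and the ratchet repairs both failures.

We have not determined the exact slope in Theorem 5.1. The distribution in Theorem 4.1 depends on $r$, and it would be interesting to know whether one fixed distribution, such as the uniform one, defeats every rate in long games. It is also open how Theorem 3.1 changes when Bernoulli signals are combined with a finer menu.

# Appendix: Missing Materials

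## A Missing Proofs in Section 3

### A.1 Proof for Lemma 3.1

The function $g$ increases on $\{0,\dots,n-2\}$, and $g(n-2)=n/2\le n-1$. Since $\frac n{n-u}\binom{n-1}u=\binom nu$, reporting $1$ costs
$$
\sum_{u=0}^{n-1}\binom nux^u(1-x)^{n-1-u}=\frac{1-x^n}{1-x}=1+xG(x)
$$
in expectation. Reporting $0$ costs $x^{n-1}$. The difference is $G(x)$. ∎

### A.2 Proof for Lemma 3.2

After reporting $1$ she pays no later penalty. After reporting $0$ she pays $r$ with probability $K_t$.

Count round $t$ as the first. Her two sequences of reports differ in the $s$-th round if and only if the game lasts that long and she has not yet been busted. This has probability $(\delta q)^{s-1}$.

An opponent reports $0$ in that round only if her last $s$ signals were all $0$, which has probability $q^s$. The converse holds if she lies in round $t$. By Lemma 3.1, the conditional expected saving in that round lies in $[0,G(q^s)]$, and equals $G(q^s)$ if all opponents lie in round $t$. Summing over $s$ completes the proof. ∎

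### A.3 Proof for Lemma 3.3

Consider the event that the player is busted in every round from the switch up to the given round. It has positive probability and is independent of earlier rounds and of the opponents' signals and random choices. On this event her original strategy produces the same reports as the switch. Opponents observe only her reports. So a drop that has positive probability after the switch also has positive probability in the original profile. ∎

### A.4 Proof for Lemma 3.4

Suppose not, and let $t$ be the latest round in which a drop has positive probability. Fix a player and an information set of hers in round $t$, reached with positive probability, at which she drops with positive probability. Let $L_t=\sum_{s=1}^t\delta^{s-1}$ be the expected number of remaining rounds.

If she drops, she pays $r$ now, and $r$ again with probability at least $K_t$. She never drops later, so from her next bust on she reports $1$ and pays at least $1$ per round. Her cost is therefore at least
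$$
r(1+K_t)+L_t-A_t .
$$

Suppose instead that she reports $1$ in all remaining rounds. By Lemma 3.3, no opponent drops after round $t$. So an opponent reports $0$ in the $s$-th remaining round only if her last $s$ signals were all $0$. By Lemma 3.1, the player's cost is at most
$$
\sum_{s=1}^t\delta^{s-1}\big(1+q^sG(q^s)\big)=L_t+qS_t .
$$

Equilibrium thus requires $r(1+K_t)\le qS_t+A_t$. But $r>S_T/K_T\ge S_t$, and (3.1) gives $r>A_T/K_T=1/K_T+q/p\ge1/p$. Hence
$$
r(1+K_t)=qr+r(p+K_t)>qS_t+1+K_t/p\ge qS_t+A_t ,
$$
a contradiction. ∎

### A.5 Proof for Lemma 3.5

Rescale reports so that $a=1$. Shares are unchanged, and the rescaled rate, again called $r$, exceeds $r_T^*$. Write $P_i(\mathbf b)$ for the regular payment of player $i$.

For a report vector $\mathbf R$, let $z_i=(1-R_i)^+$, and let $u_i$ count the opponents $j$ of $i$ with $R_j<1$. We claim that
$$
\sum_iP_i(\max\{R_i,1\},\mathbf R_{-i})-n\;\le\;\sum_iz_i\,g(u_i). \tag{A.1}
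$$

Suppose first that all $R_j<1$, and put $Z_i=\sum_{j\ne i}z_j\le n-1$. Then $P_i(1,\mathbf R_{-i})-1=Z_i/(n-Z_i)\le Z_i$. These bounds sum to $(n-1)\sum_iz_i$, which is the right side of (A.1).

Otherwise, write $n=\sum_iP_i(\mathbf R)$ and compare term by term. Players with $R_i\ge1$ contribute nothing. If $R_i<1$, then $u_i\le n-2$, and her opponents' total report $H$ is at least $n-1-u_i$. So
$$
P_i(1,\mathbf R_{-i})-P_i(\mathbf R)=\frac{nHz_i}{(1+H)(R_i+H)}\le\frac{nz_i}{1+H}\le z_i\,g(u_i).
$$
This proves (A.1).

Now count rounds forwards. Let $R_i^s$ be the maximum of $x_i$ and the first $s$ signals of $i$, and let $e_i=\mathbb E(1-x_i)^+$. We compare the sum of the $n$ deviation costs with the sum of the $n$ equilibrium costs.

*Regular payments.* When $i$ deviates, she reports $\max\{R_i^s,1\}$ in the $s$-th round. Her opponents do not drop, so they report at least $\mathbf R^s_{-i}$. Equilibrium regular payments sum to $n$. Hence the excess in the $s$-th round is at most the right side of (A.1) at $\mathbf R^s$.

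Here $z_i\le(1-x_i)^+$, and $z_i=0$ unless signals $2,\dots,s$ of player $i$ are all below $1$. Also, $u_i$ is at most the number of opponents whose first $s$ signals are all below $1$. By independence and Lemma 3.1,
$$
\mathbb E[z_i\,g(u_i)]\le e_i\,q^{s-1}G(q^s).
$$
The total expected excess is therefore at most $S_T\sum_ie_i$.

*Penalties.* Let $R_i$ be the value of $R_i^s$ when the game ends. In equilibrium, player $i$ pays at least $r(R_i-x_i)$. When she deviates, she pays $r(\max\{R_i,1\}-\max\{x_i,1\})$. She thus saves at least $r[(1-x_i)^+-(1-R_i)^+]$. This quantity is nonnegative, and it equals $r(1-x_i)^+$ if some signal of hers after the first is at least $1$. Its expectation is at least $rK_Te_i$.

No deviation is profitable, so $0\le(S_T-rK_T)\sum_ie_i$. Since $rK_T>S_T$, every $e_i$ is zero. ∎

### A.6 Proof for Theorem 3.2

Since $K_T=\frac pq\sum_{s=2}^T(\delta q)^{s-1}$,
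$$
r_T^*=\frac{G(q)}{K_T}+\frac qp\cdot\frac{\sum_{s=2}^T(\delta q)^{s-1}G(q^s)}{\sum_{s=2}^T(\delta q)^{s-1}}.
$$
The first term decreases in $T$. The second does not increase, because $G(q^s)$ is nonincreasing in $s$.

For $\delta=1$, formula (3.2) gives
$$
p\lim_{T\to\infty} r_T^*=\sum_{k=1}^{n-1}\frac{q^{k-1}}{1+q+\dots+q^{k-1}} .
$$
The first term is $1$, and the $k$-th is at least $q^{k-1}/k\ge1/k-p$. Since $(m-1)p\le1$, the lower bound follows.

By the AM–GM inequality, the $k$-th term is at most $q^{(k-1)/2}/k$. Terms with $k>m$ occur only when $m\ge1/p$, and they total at most $p/(1-\sqrt q)\le2$. This gives the upper bound. ∎

## B Missing Proofs in Section 4

### B.1 Proof for Theorem 4.1

Write $\beta=1-\gamma$, $\rho=\gamma r\ge1$ and $\bar q=1-\varepsilon$. We take $\gamma_0\le\min\{p,1/2\}$ and restrict it further in Step 2. Then $1/(4r)\le\varepsilon\le\gamma/2$, so $F$ is well defined.

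**Step 1: the choice between $\beta$ and $1$.** Suppose $u$ opponents report $\beta$ and the others report $1$. Their total is $H=n-1-\gamma u\ge1$. Reporting $\beta$ instead of $1$ saves
$$
\hat g(u)=\frac{n\gamma H}{(1+H)(\beta+H)}=\frac{n\gamma}{H+\beta/H+1+\beta}.
$$
This is strictly increasing in $u$. Our choice of $\varepsilon$ gives
$$
\hat g(0)=\frac{\gamma(n-1)}{n-\gamma}=2\rho\varepsilon\in[\gamma/2,\gamma].
$$

Let $\kappa=\hat g(1)-\hat g(0)>0$ and $\hat G(x)=\mathbb E\,\hat g(Bin(n-1,x))$. Then $\hat G(x)\ge\hat g(0)+\kappa x$. By the AM–GM inequality,
$$
\hat S_t:=\sum_{s=1}^t\bar q^{\,s-1}\hat G(\bar q^{\,s})\ \ge\ 2\rho(1-\bar q^{\,t})+\kappa t\,\bar q^{\,t}.
$$
The right side is at least $2\rho$ when $t\ge2\rho/\kappa$. So there is a smallest $\tau\ge1$ with $\hat S_\tau>\rho(2-\bar q^{\,\tau-1})$, and $\tau\le\lceil2\rho/\kappa\rceil$.

**Step 2: a punishment equilibrium.** Call the vector $\mathbf b$ of previous reports *positive* if it has no zero entry. Define play in round $t$ by induction on $t$.

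- If $\mathbf b$ is positive and $t\ge\tau$, each player reports $\max\{y,\beta\}$, where $y$ is her signal.
- If $\mathbf b$ is positive and $t<\tau$, everyone holds.
- If $\mathbf b$ is not positive, play any equilibrium of the finite one-round Bayesian game given by the continuation costs already defined.

Let $V_i^t(\mathbf b)$ be the resulting cost of player $i$ from round $t$ on, and put
$$
w_t=t+2\rho\varepsilon\bar q\,(t-\tau)^+ .
$$

For positive $\mathbf b$ we have $|V_i^t(\mathbf b)-w_t|\le(8n+2)\rho$. Indeed, in rounds $t,\dots,\tau$ the expected regular payment is $1$ by symmetry. The first of these rounds has penalty at most $\rho$, and each of the others has expected penalty $2\rho\varepsilon\bar q$. In the holding rounds, penalties total at most $\rho$. Regular payments there are within $2\gamma$ of $1$, and equal $1$ once every player has received the signal $1$. This takes at most $n/\varepsilon\le4nr$ rounds in expectation.

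Put $c_1=8n+2+n(n+2)/p$, and require $\gamma_0<1/(2(n+1+2c_1))$. Then
$$
r/2>(n+1+2c_1)\rho. \tag{B.1}
$$
We prove two claims together by induction on $t$.

(a) In round $t$, a player with positive history and signal $0$ strictly prefers reporting $\beta$ to reporting $0$, whatever her opponents report in that round.

(b) For every $\mathbf b$, we have $w_t-c_1\rho\le V_i^t(\mathbf b)\le w_t+c_1\rho+r\cdot\mathbf 1[b^i=0]$.

Claim (b) is trivial for $t=0$. Given (b) for $t-1$, reporting $0$ costs at least $r/2+w_{t-1}-c_1\rho$, while reporting $\beta$ costs at most $n+\rho+w_{t-1}+c_1\rho$. So (B.1) gives (a) for $t$.

Given (a) for all rounds up to $t$, no new zeros appear. Each existing zero disappears at that player's first positive signal, if not before. So the number $J$ of rounds played from non-positive vectors has $\mathbb EJ\le n/p$. In each such round, player $i$ pays between $0$ and $n+\rho$, apart from one penalty of at most $r$ if she leaves $0$. Also $0\le w_t-w_{t-J}\le2J$. After these rounds, either the game is over or the estimate for positive vectors applies. This gives (b) for $t$.

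We now check that the profile is a perfect equilibrium. At non-positive vectors no deviation is profitable, by construction. At positive vectors, (a) leaves only the comparison of $\beta$ with $1$.

For $t\le\tau$, everyone holds afterwards. The proof of Lemma 3.2 applies with $\hat g,\varepsilon,\rho$ in place of $g,p,r$. By the definition of $\tau$, holding is optimal for $t<\tau$, and reporting $\max\{y,\beta\}$ is optimal for $t=\tau$.

For $t>\tau$, later reports do not depend on the choice. For a player with history $1$, reporting $1$ instead of $\beta$ changes her cost by
$$
\hat G(\bar q)+\bar q\rho-(\rho+\varepsilon\rho)=\hat G(\bar q)-\hat g(0)>0 .
$$
For a player with history $\beta$ the change is larger.

**Step 3: a reward equilibrium.** Suppose all previous reports equal $1$. Let everyone keep reporting $1$, and switch to the punishment after any other report. Following this rule from round $t$ costs $t$. There are three deviations to check.

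- Reporting $0$ costs at least $r+w_{t-1}-c_1\rho>t$, by (b) and (B.1).
- Reporting $\beta$ with $t>\tau$ saves $\hat g(0)\le\rho$ and incurs the penalty $\rho$. Later reports are symmetric among the players, so each later round costs at least $1$ in expectation.
- Reporting $\beta$ with $t\le\tau$ is followed by holding. It saves $\hat g(0)(1-\bar q^{\,t})/\varepsilon=2\rho(1-\bar q^{\,t})$ and incurs penalties $\rho(2-\bar q^{\,t-1})$. The penalties are larger because $\bar q>1/2$.

So this is also a perfect equilibrium.

**Step 4: the first two rounds.** If all first reports are $0$, let everyone report $1$ in the second round and continue with the reward. After any other outcome of either round, play the punishment.

In the first round, let players with signal $0$ report $0$. With this fixed, let players with positive signals follow an equilibrium of the resulting finite Bayesian game.

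Put $\Delta=w_{T-2}-(T-2)\ge\frac\gamma4(T-2-\tau)$. By the bound on $\tau$, we have $q^{n-1}\Delta>2r$ whenever $T\ge cr$, for a suitable $c=c(n,p,\gamma)$.

In the second round after all zeros, reporting $1$ costs $r+T-1$. Any other report costs at least $T-2+\Delta-c_1\rho$, which is larger by (B.1).

Finally, consider a player with first signal $0$. A positive report costs at least $w_{T-1}-c_1\rho$. Reporting $0$ leads to the reward with probability $q^{n-1}$, so it costs at most
$$
1+r+w_{T-1}+c_1\rho-q^{n-1}\Delta .
$$
This is smaller, since $1+2c_1\rho<r$ by (B.1). ∎

### B.2 Proof for Theorem 4.2

Under the ratchet, holding is optimal after any record against opponents who hold. Any other feasible sequence of reports is pointwise at least as high, and so is at least as costly in both regular payments and total penalty.

*Part 1.* Let $a$ be the least point of $M$ with $a\ge\alpha$. Then $\Pr(y\ge a)=p$ and $r>r_T^*/a$. Nobody can drop, so Lemma 3.5 applies to every Nash equilibrium. All first reports are at least $a$, and hence so are all later ones.

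For existence, rescale so that $a=1$, and let everyone hold after the first round. Restrict each player to choosing a point $x\ge1$ of $M$ and reporting $\max\{x,y\}$ in the first round. A Bayesian game with independent types, compact metric type and action spaces, and continuous payoffs has an equilibrium [MW85]. This applies to the restricted game.

Against opponents who report at least $1$, a first report $x<1$ saves at most $(1-x)A_T$ in regular payments compared with the report $1$. It adds at least $(1-x)rK_T$ in penalties. Both bounds follow from the computations in Appendix A.5, with $u_i=0$. Since $rK_T>S_T\ge A_T$, the restricted equilibrium is an equilibrium of the full game.

*Part 2.* Rescale so that $\alpha=1$. Signals now lie in $\{0,1\}$, so a first report above $1$ is no better than the report $1$. For a first report $x\in[0,1]$ followed by holding, the penalty is affine in $x$ on every sample path. Each regular payment is concave in $x$. This includes the case where all opponents report $0$, in which the payment for the report $x$ is $1$ at $x=0$ and $n$ elsewhere. So $0$ or $1$ is optimal for a player with signal $0$. By Lemma 3.2, the report $0$ is optimal when $rK_T\le S_T$. ∎

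## C Missing Proofs in Section 5

Write $A$, $K$ and $S$ for $A_\infty$, $K_\infty$ and $S_\infty$. As $L\to\infty$ we have $A\to1/p$ and $K\to1$, and $r_\infty^*$ stays bounded.

### C.1 Proof for Theorem 5.1, Part 1

A player with history $1$ can report $1$ forever. By Lemma 3.1 this costs at most $L(1+qG(q))=L+2BL$.

Her regular payment is always at least her report. So her cost is at least that of a lone player who pays her report plus penalties. For the lone player, holding is optimal once $r(1+K)\ge A$, by the computation of Lemma 3.2 with $g\equiv1$. Hence a drop leads to a total cost of at least $r(1+K)+L-A$.

For $r\ge\lambda L$ and large $L$, this exceeds $L+2BL$. So nobody drops in any Nash equilibrium. Since also $r>r_\infty^*$, Lemmas 3.3 and 3.5 show that the equilibrium is truthful. ∎

### C.2 Proof for Theorem 5.1, Part 2

We use the following observation twice.

**Lemma C.1.** *Suppose that in some state of a profile everyone is told to lie. Let $V$ be the cost of player $i$ from that state when her history is $1$. Suppose that whenever she reports $1$ there, her cost from the next round on is again $V$. If $V\le L+2BL$, then she has no profitable one-round deviation in that state, whether her history is $1$, $0$ or absent.*

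**Proof:** With history $1$, let $X^0$ and $X^1$ be her costs from reporting $0$ and $1$. Then $X^1=1+2B+\delta V\ge V$ and $V=qX^0+pX^1$. Hence $X^0\le X^1$. With history $0$ or no history, the current penalty favors the report $0$ even more. ∎

We treat three ranges of $r$. Put $r_1=G(q)/(1-\delta q+\delta p)$. The constant $r_2$, which does not depend on $L$, is chosen in the third range.

**Small rates: $r\le r_1$.** Let everyone lie in every round. For a player with history $1$, reporting $0$ saves $G(q)+\delta qr$ and costs $r+\delta pr$, so it is optimal. With history $0$ or no history it is better still.

**Intermediate rates: $r_1<r\le r_2$.** Here $r(1+K)\ge G(q)A\ge S$, so holding forever is a perfect equilibrium after any record. Let everyone lie until the first round in which all reports are $0$, and hold afterwards. Expected regular payments are $1$ per round by symmetry, so $V\le L+r(q^{-n}+1)$. For large $L$, Lemma C.1 shows that this profile is a perfect equilibrium.

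**Large rates: $r_2<r\le\lambda L$.** Fix a large integer $k$. The players keep track of a *defendant* $j$ and a *list* $Q$ of players.

- **Trial.** The defendant lies, and the trial ends with the first round in which she reports $0$. In its first $k$ rounds the other players hold. Each further round is an *alarm*. In an alarm everyone lies, and $Q$ is then replaced by the set of players other than $j$ who reported $1$.
- **Probation.** This follows the trial. It lasts one round, or two if the trial contained an alarm. Everyone holds. If $j$ reports $1$ during probation, she is added to $Q$.
- **Next case.** The lowest-numbered member of $Q$ leaves the list and becomes the defendant. If $Q$ is empty, everyone holds forever.

Play starts with an alarm in a trial of player $1$, so everyone lies in the first round.

*Counting drops.* Run this profile without ever stopping the game. Together with the last reports, its state forms a finite Markov chain that does not depend on $\delta$ or $r$.

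A new trial reaches an alarm with probability $p^k$. After a trial without an alarm, the defendant is listed again with probability $p$. So from the end of any probation, the expected number of trials up to the next alarm or the final phase is at most $n/q$. The probability of another alarm is thus at most $np^k/q$, which we make less than $1/2$.

A trial that reaches an alarm has $1/q$ alarm rounds in expectation, and drops occur only in alarms and at the ends of trials. Hence the final phase is reached almost surely, and the expected number of drops from any state is bounded independently of $k$.

We may therefore count expected drops, with error $O(p^k)$, as if future trials never reached an alarm. In that count:

- a listed player with history $1$ makes $1/q$ drops;
- a player starting a probation of $\ell$ rounds makes $(1-q^\ell)/q$ drops;
- at the end of a trial, an unlisted player other than the defendant makes none.

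Let $\phi_1(Q)$ be the defendant's exact expected number of drops from the start of a one-round probation with list $Q$. Let $\phi_2$ be the same for a two-round probation, averaged over the list produced by the last alarm. Neither depends on the opponents' reports except through the list. By the count above,
$$
\phi_2-\phi_1(Q)=p+O(p^k),\qquad 1+\phi_2=\frac{1+pq}{q}+O(p^k).
$$
Fix $k$ so large that $\phi_2>\phi_1(Q)$ and $\lambda(1+\phi_2)<B$ for every defendant and list, and that the strict inequalities in cases 2 and 3 below hold.

*From drops to costs.* From now on, $O(1)$ terms may depend on $n,p,k,\lambda$, but not on $L$ or on $r\le\lambda L$. Let $\theta$ be the time until the final phase has begun and all reports equal $1$. As the absorption time of a finite chain, it has $\mathbb E\theta^2<\infty$.

After time $\theta$ everyone pays exactly $1$ per round. A player with history $b$ changes her report $1-b$ times plus twice her number of drops. Random stopping alters her expected penalties by at most $r(1-\delta)\mathbb E\theta^2=O(1)$. So if her expected number of drops is $d$, her cost is
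$$
L+r(1-b)+2rd+O(1). \tag{C.1}
$$

Consider a player with signal $0$ and history $b$. Let $d^x$ be her expected number of later drops if she reports $x$ now. By (C.1), the cost of reporting $1$ minus the cost of reporting $0$ is
$$
2r\,(d^1-d^0-b)+O(1). \tag{C.2}
$$
In the first round the same formula holds with $b=1/2$.

*Incentives.* There are five cases.

1. **A player told to hold, other than an unlisted defendant on probation.** Her report affects neither the trials nor her opponents' reports. Her two continuations coincide from the next round in which she is busted or told to lie. With history $0$, reporting $0$ is therefore at least as good on every sample path. With history $1$, we have $d^1-d^0\le q<1$.

2. **An unlisted defendant on probation.** Her history is $0$. We have $d^1=1/q+O(p^k)$ and $d^0\le p/q+O(p^k)$, so $d^1-d^0>0$.

3. **A non-defendant in an alarm.** With probability $p$ the alarm continues. Reporting $1$ then leads to an extra drop in the next round with probability $q$, and has no further effect. With probability $q$ the trial ends, and she is listed if and only if she reported $1$. So
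$$
d^1-d^0=pq+q\cdot\frac1q+O(p^k)>1 .
$$

4. **The defendant in the $z$-th round of her trial, $z\le k$.** Here $d^0=\phi_1(Q)$. If she reports $1$, she drops exactly once later in this trial, and the trial reaches an alarm with probability $p^{k-z}$. So
$$
d^1-d^0=1+p^{k-z}\big(\phi_2-\phi_1(Q)\big)>1 .
$$

5. **The defendant in an alarm.** Reporting $1$ leads to another alarm, in which the old list is irrelevant. By (C.1), $V=L+2r(1+\phi_2)+O(1)$. This is at most $L+2BL$ for large $L$, so Lemma C.1 applies.

The strict inequalities in cases 1–4 concern finitely many states and do not involve $r$ or $L$. By (C.2), there is a constant $r_2$ such that the prescribed report is optimal in all of them whenever $r>r_2$. The profile is therefore a perfect equilibrium. ∎
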